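\documentclass{amsart}
\usepackage{amssymb,stmaryrd,enumitem}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\pa}{\mathbin{\bindnasrepma}}
\newcommand{\ot}{\otimes}
\newcommand{\MLSu}{\mathsf{MLSu}}
\newcommand{\MLSdli}{\mathsf{MLSdli}}
\newcommand{\dlis}{\mathsf{dlis}}
\newcommand{\ai}{\mathsf{ai}{\downarrow}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}

\begin{document}

\title[The Breadth of Deep Inference Proof Search]
{The Breadth of Deep Inference Proof Search\\ in Multiplicative Linear Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
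Kahramano\u{g}ullar\i{} showed that the switch rule of deep inference stays
complete for multiplicative linear logic when it is restricted to deep, lazy
and interacting instances, and asked whether the restriction can be refined.
We measure a refinement by its breadth, the number of alternatives that it
offers at a formula with $n$ atom occurrences. His rule has breadth
$\Theta(n^2)$. We show that this is optimal among complete side conditions
that see only the redex and are invariant under renaming. A polynomial time
selection of his rule instances that sees the whole formula is complete with
breadth at most $2n$. Our main result is that this exponent is the limit:
unless $\mathrm P=\mathrm{NP}$, no complete polynomial time selection has
breadth $O(n^{1-\varepsilon})$ for any $\varepsilon>0$, even if it may use
unrestricted switch instances. The proof constructs unit-free formulae in
which every first step towards a proof nearly determines a hidden choice.
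\end{abstract}

\maketitle

\section*{Introduction}

The rules of a deep inference system \cite{Gug07} rewrite a formula at any
position. In classical logic this can make proofs exponentially shorter than
cut-free sequent proofs \cite{BG09}. It also leaves a search procedure with
many rule instances to choose from, and controlling this choice is still
listed among the open problems of the subject \cite{BS25}. In multiplicative
linear logic, most of the choice comes from the switch rule
\[
\mathsf s\;\frac{S([U\pa R]\ot T)}{S[U\pa(R\ot T)]}\;,
\]
which can apply to one formula in exponentially many ways.

Kahramano\u{g}ullar\i{} \cite{Kah14} proved that no provable formula is lost
if $U$ is not a par, $R$ is not a copar (a tensor), and $U$ and $R$ contain
dual atoms. He compared his systems by counting the rule instances that apply
to a formula. He also showed that two stronger conditions are incomplete, and
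left further refinement as a problem. His later work \cite{Kah24} shows that
shallow instances cannot be discarded in the logic $\mathsf{BV}$, and studies
experimentally the effect of preferring deep ones.

We determine how far the number of alternatives, which we call the
\emph{breadth}, can be reduced in multiplicative linear logic. The answer
depends on what a refinement may look at. If it sees only $R$, $T$ and $U$, up
to renaming of atoms, then completeness forces breadth $\Omega(n^2)$ on
formulae of size $n$, and the rule of \cite{Kah14} is optimal up to a constant
factor. If it sees the whole formula, breadth $2n$ can be reached in
polynomial time. Our main theorem says that, for any fixed $0<\varepsilon<1$,
\emph{a complete polynomial time selection of rule instances with breadth
$O(n^{1-\varepsilon})$ exists if and only if $\mathrm P=\mathrm{NP}$}. Under
the exponential time hypothesis, $2n$ is optimal up to a polylogarithmic
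factor. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time
heuristic finds a correct first step with probability $n^{-1+\varepsilon}$ on
all provable unit-free formulae.

The logic is NP-complete \cite{Kan91}, but this alone only excludes breadth
one: satisfiability is also NP-complete, and splitting on a variable has
breadth two. To force a large breadth we need a formula that admits no harmless
step and no step that settles only a small question. Every step that preserves
provability, at any depth, must reveal almost $\log n$ bits that are hard to
compute. We obtain this by making the components of the formula assemble into
one of many trees, which have almost no ancestor relations in common.

The closest lower bounds that we know are those of Lincoln, Mitchell and
Scedrov \cite{LMS96} on local proof search heuristics. They concern the
approximation of scores in sequent calculus proof games, rather than breadth.
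Our upper bound uses the idea of letting a pair of dual atoms drive the search,
which comes from the connection method (see \cite{Fro98}) and, in deep
inference, from Chaudhuri's subformula linking \cite{Cha13}. Our lower bound
uses a variant of the NP-hardness of timetabling and of triangle decomposition
\cite{EIS76,Col84}, and the pruning of a self-reduction tree, familiar from the
theory of sparse sets \cite{Mah82}. The hardness of computing parts of
NP witnesses was studied in \cite{GHLP99}.

We first fix the systems and the notion of breadth. We then treat side
conditions and give the linear selection. After this we construct the hard
formulae, prove the lower bound, and relate it to focusing.

\section{Proof Search with Deep Inference}

We use the systems of \cite{Kah14}.

\begin{defi}
\emph{Structures} are built from atoms $a,\bar a,b,\bar b,\dots$ and the units
$1$ and $\bot$ by \emph{par} $[R\pa T]$ and \emph{copar} $(R\ot T)$, modulo
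associativity and commutativity. The units count as atoms dual to each other.
The \emph{size} $|P|$ is the number of atom occurrences in $P$. We view a
structure as a tree in which pars and copars alternate. The children of a par
are its \emph{components}, and those of a copar are its \emph{factors}. A
structure that is not a par is its own only component.
\end{defi}

\begin{defi}
The system $\MLSu$ consists of the switch rule and the rules
\[
\ai\;\frac{S\{1\}}{S[a\pa\bar a]}\qquad
\mathsf u_1{\downarrow}\;\frac{S\{R\}}{S[R\pa\bot]}\qquad
\mathsf u_2{\downarrow}\;\frac{S\{R\}}{S(R\ot1)}\;,
\]
where $S\{\ \}$ is any context. A \emph{proof} is a derivation with premise
$1$. An instance of switch is a \emph{deep lazy interaction switch} ($\dlis$)
if $U$ is a copar or an atom other than $\bot$, $R$ is a par or an atom other
than $1$, and $U$ contains the dual of an atom of $R$. The system $\MLSdli$ is
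$\MLSu$ with switch restricted to $\dlis$.
\end{defi}

\begin{defi}
A \emph{step} at $P$ is a rule instance of $\MLSu$ with conclusion $P$,
together with the position of its redex. It is \emph{safe} if its premise is
provable. A \emph{selection} assigns to every structure a set of steps at it.
It is \emph{complete} if every provable structure has a proof made of selected
steps. It is a \emph{polynomial time} selection if the selected steps can be
listed in polynomial time. Its \emph{breadth} $b(n)$ is the largest number of
distinct premises of selected steps at a provable structure of size at most $n$.
\end{defi}

Derivations with conclusion $P$ have length $O(|P|^2)$
\cite[Section 2.2]{Kah14}. A selection is therefore complete exactly when it
contains a safe step at every provable structure other than $1$.

\begin{exa}\label{exa:flat}
At $[a_1\pa\dots\pa a_k\pa(\bar a_1\ot\dots\ot\bar a_k)]$, with $k\ge2$, there
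are $(2^k-1)(2^k-2)$ steps. Of these, $k$ belong to $\MLSdli$.
\end{exa}

We analyse safe steps by means of the sequent calculus.

\begin{defi}
A \emph{sequent} is a multiset of structures that are not pars, called its
\emph{formulae}. A par written in a sequent stands for its components.
\emph{Sequent proofs} are built by the rules
\[
\frac{}{\vdash a,\bar a}\qquad \frac{}{\vdash 1}\qquad
\frac{\vdash\Gamma}{\vdash\bot,\Gamma}\qquad
\frac{\vdash R,\Gamma\qquad\vdash T,\Delta}{\vdash(R\ot T),\Gamma,\Delta}\;,
\]
where $a$ is not a unit. The last rule \emph{splits} the formula $(R\ot T)$. A
proof is \emph{focused} if it always splits a copar into all its factors by
consecutive inferences. We regard these as one inference with a premise for
each factor; they can be performed in any order. The two occurrences in an
axiom are \emph{linked}, and the set of links is the \emph{linking} of the
proof.
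\end{defi}

We use the following known results.

\begin{thm}\label{thm:known}\leavevmode
\begin{enumerate}
\item A structure is provable in $\MLSu$ if and only if it has a sequent proof
\cite{Str03,Kah14}, and then it has a focused one \cite{And92}.
\item Let a unit-free sequent have a proof. Take the trees of its formulae, add
the links as edges, and at every par node delete the edges to all children but
one. Every graph so obtained is connected \cite{DR89}.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:basic}
By renaming the linked pairs apart before applying (i), we see that the linking
of any sequent proof is also the linking of a focused proof. Two further facts
follow by inspecting the rules.
\begin{enumerate}[label=(\alph*)]
\item Every sequent of a proof is closed under links. Hence, when a formula is
split, two of its factors go to the same premise if they are joined by a chain
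of links through the other formulae of the sequent.
\item Two occurrences whose nearest common ancestor is a copar never lie in
different formulae of one sequent.
\end{enumerate}
\end{rem}

\begin{lem}\label{lem:safe}
The switch from $S[U\pa(R\ot T)]$ to the premise $S([U\pa R]\ot T)$ is safe if
and only if its conclusion has a sequent proof that contains, for these
occurrences of $U$, $R$ and $T$, an inference
\[
\frac{\vdash U,R,\Gamma\qquad\vdash T,\Delta}{\vdash U,(R\ot T),\Gamma,\Delta}\;.
\]
\end{lem}

\begin{proof}
Given such a proof, replace $U$ and $(R\ot T)$ by $([U\pa R]\ot T)$ in the
conclusion of this inference and in all sequents below it. This proves the
premise of the step.

Conversely, write the premise with binary connectives so that
$([U\pa R]\ot T)$ is a subformula. Take a cut-free proof of it with atomic
axioms in the usual sequent calculus, and erase the par inferences. This gives
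a sequent proof in our sense, in which that subformula is inferred from
$\vdash U,R,\Gamma$ and $\vdash T,\Delta$. Now make the opposite replacement.
\end{proof}

\section{Side Conditions and Pivots}

\subsection{The Limit of Side Conditions}

All the restrictions of switch in \cite{Kah14} have the following form.

\begin{defi}
A \emph{name} is a non-unit atom up to negation. A \emph{side condition} is a
set of triples $(R,T,U)$ that is closed under injective renaming of names. It
need not be computable. It defines the selection that consists of the switch
instances whose triple is in the set, and of all instances of the other rules.
\end{defi}

\begin{prop}\label{prop:local}
The system $\MLSdli$ has breadth $O(n^2)$. Every side condition that defines a
complete selection has breadth $\Omega(n^2)$.
\end{prop}

\begin{proof}
A step of $\MLSdli$ is determined by its rule and at most two nodes of the
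tree; for $\dlis$ these are the roots of $U$ and $R$. This gives the first
claim.

For the second, take the provable structure
\[
G=[(a\ot e)\pa(b\ot\bar e)\pa(c\ot f)\pa(d\ot\bar f)\pa
([\bar a\pa\bar b]\ot[\bar c\pa\bar d])],
\]
which is a renaming of the one in \cite[Remark 2.6]{Kah14}. The side condition
admits a safe step at $G$. This step is a switch in which $(R\ot T)$ is a
component of $G$ and $U$ consists of other components. No component has all its
names in another one, so some name $x$ of $U$ is absent from $(R\ot T)$. Let
$y$ be a name of $T$. Its two occurrences are linked in any proof of the
premise, so $y$ is absent from $U$ by Remark~\ref{rem:basic}(b).

For $1\le i,j\le k$, obtain $U_i$ by renaming $x$ to a fresh name $x_i$, and
$R_j,T_j$ by renaming $y$ to a fresh name $y_j$. Each $(R_j,T_j,U_i)$ is a
renaming of $(R,T,U)$. Let $H$ be the par of all $U_i$ and all $(R_j\ot T_j)$.
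Then $[H\pa\overline H]$ is provable, has size $O(k)$, and admits these $k^2$
switches. Their premises differ, because the new component determines $i$ and
$j$.
\end{proof}

\subsection{Controlling the Search with a Pivot}

A side condition cannot notice that it offers many independent ways to begin.
We remove this redundancy by working towards the annihilation of one fixed
occurrence.

\begin{defi}\label{def:pivot}
The \emph{pivot selection} at $P$ is as follows. If $\mathsf u_1{\downarrow}$
or $\mathsf u_2{\downarrow}$ applies, select one such step. Otherwise fix an
occurrence $x$, the \emph{pivot}, of a non-unit atom, or of $\bot$ if $P$
contains only units. If there is no such occurrence, select nothing. Consider
every occurrence $y$ of the dual of $x$ such that the nearest common ancestor
of $x$ and $y$ is a par. Let $X$ and $Y$ be the components of this par that
contain $x$ and $y$. Select
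\begin{enumerate}
\item the instance of $\ai$ on $x$ and $y$, if $X$ and $Y$ are atoms;
\item the switch of $X$ into the factor of $Y$ containing $y$, if $Y$ is a copar;
\item the switch of $Y$ into the factor of $X$ containing $x$, if $X$ is a copar.
\end{enumerate}
\end{defi}

In Example~\ref{exa:flat}, any pivot leaves a single step.

\begin{thm}\label{thm:upper}
The pivot selection is a complete polynomial time selection of steps of
$\MLSdli$. Its breadth is at most $2n$.
\end{thm}

\begin{proof}
Each $y$ contributes at most two steps, and they are found in polynomial time.
When no unit rule applies, no par has a component $\bot$ and no copar has a
factor $1$. The switches in (ii) and (iii) are therefore instances of $\dlis$.

Let $P\ne1$ be provable. Unit steps are safe, since their premise and
conclusion are logically equivalent. So assume that no unit rule applies, and
take a focused proof of $P$. A proof that uses neither the axiom
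$\vdash a,\bar a$ nor the rule for $\bot$ can only prove $1$ or a copar of
$1$'s. Hence the pivot $x$ exists.

If $x$ is not a unit, let $\Sigma$ be its axiom and $y$ the occurrence linked
to it. If $x=\bot$, let $\Sigma$ be the conclusion of the inference that
introduces $x$, and let $y$ be the occurrence of $1$ in some axiom above
$\Sigma$. In both cases $x$ is a formula of $\Sigma$ and $y$ lies in another
one. By Remark~\ref{rem:basic}(b), $y$ is among the occurrences considered in
Definition~\ref{def:pivot}. The components $X$ and $Y$ become formulae
simultaneously on the branch to $\Sigma$.

If $X$ is an atom, then $x\ne\bot$, because $\mathsf u_1{\downarrow}$ does not
apply; thus $\Sigma$ is an axiom. If $Y$ is also an atom, replacing the pair by
$1$ throughout the branch shows that step (i) is safe. In all other cases, $X$
or $Y$ is split below $\Sigma$. Take the lowest such inference, and suppose
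that it splits $Y$. Its premise on the branch contains both $x$ and $y$, so it
receives $X$ and the factor of $Y$ containing $y$. Step (ii) is then safe by
Lemma~\ref{lem:safe}. If the inference splits $X$, step (iii) is safe in the
same way.
\end{proof}

\section{A Lower Bound for Polynomial Time Selections}

The next example shows what a hard structure has to avoid.

\begin{exa}
Suppose that a focused proof of $[U\pa(B_1\ot\dots\ot B_{2k})\pa Q]$ is known
to begin by splitting the displayed copar. It may be hard to tell which factor
receives $U$. Still, by Lemma~\ref{lem:safe}, one of just two steps is safe:
the switch of $U$ into $(B_1\ot\dots\ot B_k)$, or its switch into the other
half.
\end{exa}

We must therefore hide, for every pair of components, whether one of them can
be split in the presence of the other. We must also prevent safe steps inside a
component. For this reason every computation in our construction is shared
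between several components.

\subsection{Computing with Triangles}

\begin{defi}
Let $v$, $w$ and $t$ range over three disjoint sets of positive atoms. We call
$(v\ot t)$ a \emph{left item}, $(w\ot\bar t\,)$ a \emph{right item}, and
$[\bar v\pa\bar w]$ a \emph{bin}. These three together form a \emph{triangle}
of \emph{colour} $t$. The par of a triangle is provable.
\end{defi}

\begin{lem}\label{lem:gadget}
Let $\Phi(\alpha,\beta,\gamma,\delta,\omega)$ be a Boolean circuit whose first
four arguments are non-empty bit strings. There are multisets $\cA(\alpha)$ and
$\cB(\beta)$ of right items, $\cC(\gamma)$ of left items, and $\cD(\delta)$ of
bins, each computable in polynomial time from $\Phi$ and its one argument, with
the following properties.
\begin{enumerate}
\item Their cardinalities are at least $2$, do not depend on the arguments, and
satisfy $|\cA|+|\cB|=|\cC|=|\cD|$.
\item For a fixed set $W$ of atoms, $\cA(\alpha)$ consists of one item for each
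$w\in W$. No such $w$ occurs in $\cB(\beta)$, and each $\bar w$ occurs in
$\cD(\delta)$.
\item The union of the four multisets can be partitioned into triangles if and
only if $\Phi(\alpha,\beta,\gamma,\delta,\omega)=1$ for some $\omega$.
\end{enumerate}
\end{lem}

\begin{proof}
Express $\Phi=1$ by clauses of at most three literals, with a variable for
every input bit and gate. Replace a clause with $j$ literals by the equation
saying that exactly $j$ are true among these literals and $j-1$ fresh
variables. Let $\Lambda$ be the set of literals $z^+,z^-$ of all variables $z$,
and add the equations $z^++z^-=1$. Let $\Lambda_\gamma$ consist of the literals
of the input bits $\gamma$.

We form \emph{layers}, each consisting of disjoint \emph{blocks} of literals.
Every block has a \emph{target}.
\begin{itemize}
\item Layer $0$ has the single block $\Lambda\setminus\Lambda_\gamma$, whose
target is half its size.
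\item An equation saying that exactly $j$ literals of a set $E$ are true gives
a layer with blocks $E$ and $\Lambda\setminus E$. Their targets are $j$ and
$|\Lambda|/2-j$.
\item An input bit of $\alpha$, $\beta$ or $\delta$, with variable $z$ and
value $h$, gives a layer with two singleton blocks $w,w'$ and the block
$\Lambda\setminus\{z^+,z^-\}$ of target $|\Lambda|/2-1$. For $\alpha$ and
$\beta$, we put $z^+$ in $w$ and $z^-$ in $w'$, with targets $h$ and $1-h$. For
$\delta$, the targets are $1$ and $0$; we put in $w$ the literal that $h$ makes
true, and the other one in $w'$.
\end{itemize}
A suitable $\omega$ exists if and only if some $Z\subseteq\Lambda$ meets every
block in its target number of literals and agrees with $\gamma$ on
$\Lambda_\gamma$.

Number the layers $0,\dots,k$. Regard the literals and the blocks as distinct
positive atoms, where the atom of a block depends only on its layer and its
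place in the description above. Take colours $t_0,\dots,t_k$, and put
$t_{-1}=t_k$. A block $w$ of layer $i$ with target $j$ contributes the bins
$[\bar v\pa\bar w]$ for $v\in w$, together with $j$ copies of
$(w\ot\bar t_i)$ and $|w|-j$ copies of $(w\ot\bar t_{i-1})$. A literal $v$
contributes the items $(v\ot t_i)$ for $0\le i\le k$, except that a literal in
$\Lambda_\gamma$ omits $t_0$ if $\gamma$ makes it true, and omits $t_k$
otherwise.

Let $W$ be the set of singleton blocks for the bits of $\alpha$, and let $\cA$
consist of their right items. Let $\cB$ consist of the other right items, $\cC$
of the left items, and $\cD$ of the bins. Each multiset depends only on its own
argument, and (i) and (ii) hold.

In a partition into triangles, the bin of $v$ in layer $i$ has colour $t_i$ or
$t_{i-1}$. Call it \emph{true} in the first case and \emph{false} in the
second. Since $v$ has at most one item of each colour, a true bin forces the
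bin of $v$ in the next layer, if there is one, to be true; here layer $0$
follows layer $k$. So for $v\notin\Lambda_\gamma$ all bins have the same value.
For $v\in\Lambda_\gamma$, omitting $t_0$ makes the bin in layer $1$ true, and
hence all bins true. Omitting $t_k$ makes the bin in layer $k$ false, and hence
all bins false. The literals with true bins form a set $Z$ as required, because
the right items enforce the targets. Conversely, given $Z$, make the bins of
$v$ true exactly when $v\in Z$. This colouring uses every item exactly once.
\end{proof}

\subsection{Hiding a Tree}

Fix $N\le2^m$ and 3CNF formulae $\varphi_0,\dots,\varphi_{N-1}$ on the same $m$
variables, with shorter clauses allowed. Let $M=7N$. The letter $s$ ranges over
$\{0,\dots,N-1\}$.

\begin{defi}
The \emph{positions} form two intervals, $\{1,\dots,M\}$ and
$\{M+1,\dots,2M+1\}$. The tree $\mathcal T$ has the nodes $(p,r)$, where $p$ is
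a position and $r\in\{1,3,5,7\}$. Its root is $(1,1)$. For $r<7$, the only
child of $(p,r)$ is $(p,r+2)$. The children of $(p,7)$ are $(2p,1)$ and
$(2p+1,1)$ if $p\le M$, and otherwise there are none.

A \emph{cell} is a pair of nodes $(p,r),(p,r+2)$ with $r\in\{1,5\}$. Both have
\emph{parity} $0$ if $r=1$, and parity $1$ if $r=5$. The \emph{degree} of both
is the number of children of $(p,r+2)$.

For $p$ in the interval $I$, let $\pi_s(p,r)=(i,r)$, where $i\in I$ and
$i\equiv p+rs\pmod{|I|}$. Thus $\pi_s$ is a permutation of the nodes that
preserves $r$, parity and degree.
\end{defi}

\begin{lem}\label{lem:shift}\leavevmode
\begin{enumerate}
\item The image of a cell under $\pi_s$ determines $s$ and the cell.
\item For any nodes $x$ and $y$, there are at most $32(m+4)$ values of $s$ for
which $\pi_s^{-1}(x)$ is a proper ancestor of $\pi_s^{-1}(y)$.
\end{enumerate}
\end{lem}

\begin{proof}
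(i) If the image is $(i,r),(j,r+2)$, then $j-i\equiv2s\pmod{|I|}$, and
$0\le2s<|I|$.

(ii) Let $x=(i,r)=\pi_s(p,r)$ and $y=(j,r')=\pi_s(p',r')$, where $i$ and $j$
lie in the intervals $I$ and $I'$. Since $7s<M$, we have $p=i-rs+a$ and
$p'=j-r's+a'$ with $a\in\{0,|I|\}$ and $a'\in\{0,|I'|\}$. Ancestry gives
$0\le p'-2^dp<2^d$ for some $d$ with $0\le d\le m+3$. For fixed $d$, $a$ and
$a'$, this confines $(2^dr-r')s$ to a fixed half-open interval of length $2^d$.
The coefficient is not zero: it is odd if $d>0$, and $r\ne r'$ if $d=0$. Its
absolute value is thus at least $\max(1,2^d-7)\ge2^d/8$. This leaves at most
$8$ values of $s$ for each of the $4(m+4)$ choices of $d$, $a$ and $a'$.
\end{proof}

Give every node $u$ a \emph{label} $\xi_u$, a bit string with a node field and
a formula field. The node field holds $u$. The formula field holds $\varphi_s$
if $u=(s+1,1)=\pi_s(1,1)$, and is blank for the other nodes. Let $*$ be a
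string whose node field holds no node. All these strings have one length,
polynomial in $m$. Call $(\alpha,\beta,\gamma,\delta)$ \emph{legal} if, for
some $s$, one of the following holds.
\begin{enumerate}[label=(L\arabic*)]
\item We have $\alpha=\beta=*$, the node fields of $\gamma$ and $\delta$ are
$\pi_s(1,1)$ and $\pi_s(1,3)$, and the formula in $\gamma$ is satisfiable.
\item The node fields are $\pi_s(u_1),\dots,\pi_s(u_4)$, where $u_1,u_2$ and
$u_3,u_4$ are cells and $u_3$ is a child of $u_2$.
\end{enumerate}
In time polynomial in $m$ we can build a circuit $\Phi$ that checks legality
when $\omega$ supplies $s$, the nodes and a satisfying assignment. Apply
Lemma~\ref{lem:gadget} to $\Phi$ twice, with disjoint sets of atoms, and mark
the two copies by a superscript $c\in\{0,1\}$. With fresh atoms, add the
\emph{keys} $\kappa^c=(g^c\ot h^c)$ and the \emph{locks}
$K^c=[\bar g^c\pa\bar h^c]$. From now on keys count as items and locks count as
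bins.

\begin{defi}
The \emph{token} of a node $u=(i,r)$ of parity $c$ and degree $e$ is
\[
X_u=\begin{cases}
\bigl(K^c\ot[\,\cC^c(\xi_u)\pa e\cdot\cA^{1-c}(\xi_u)\,]\bigr)
 &\text{if }r\in\{1,5\},\\[3pt]
\bigl(\cD^c(\xi_u)\ot e\cdot[\,\kappa^{1-c}\pa\cB^{1-c}(\xi_u)\,]\bigr)
 &\text{if }r\in\{3,7\}.
\end{cases}
\]
Here a multiset stands for the list of its members, and $e\cdot{}$ denotes $e$
copies, possibly none. Tokens of the first kind are \emph{suppliers}, and those
of the second kind are \emph{checkers}. The factors of a token that are not
bins are its \emph{sockets}. We write $X^s_u$ for $X_{\pi_s(u)}$. Finally,
\[
F=[\,\kappa^0\pa\cA^0(*)\pa\cB^0(*)\pa\{X_u:u\in\mathcal T\}\,].
\]
\end{defi}

The structure $F$ is unit-free and has four levels of connectives. It is
computable in time polynomial in $N$ and $m$, and $|F|\le Nq(m)$ for a fixed
polynomial $q$. Every socket is a par of at least two items. Moreover,
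\begin{equation}\label{eq:thin}
\text{no par has both a left and a right item of the same copy as components.}
\end{equation}

\begin{lem}\label{lem:provable}
If some $\varphi_s$ is satisfiable, then $F$ is provable.
\end{lem}

\begin{proof}
Let $u,u'$ be a cell of parity $c$ and degree $e$. Let $\gamma,\delta$ be the
labels of $\pi_s(u),\pi_s(u')$, and let $\alpha,\beta$ be the corresponding
labels for the parent cell, or $*,*$ for the root cell. This quadruple is
legal. We prove, by induction from the leaves, the sequent that consists of
$\kappa^c$, $\cA^c(\alpha)$, $\cB^c(\beta)$ and the tokens $X^s_z$ for $z$ in
the subtree of $u$.

Split $X^s_u$, sending only the key to the lock. Then split $X^s_{u'}$. By
Lemma~\ref{lem:gadget}(iii), the items $\cA^c(\alpha)$, $\cB^c(\beta)$ and
$\cC^c(\gamma)$ can be sent to its bins so as to form triangles. To each of its
$e$ sockets send one copy of $\cA^{1-c}(\gamma)$ and the tokens of the subtree
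of one child of $u'$. The induction hypothesis applies to these premises. For
the root cell, the sequent is $F$.
\end{proof}

\subsection{Correctness: Every Proof Follows a Hidden Tree}

In a sequent proof of $F$, a bin or socket is \emph{released} at the sequent in
which its components first become formulae. It is \emph{open} in that sequent
and in all sequents above it. When a factor of a token is open in a sequent,
that sequent contains no atom of the other factors of the token. In particular,
two factors of one token are never released on the same branch.

\begin{lem}\label{lem:filling}
In any sequent proof of $F$, the items are partitioned into \emph{fillings},
one for each bin. The filling of a bin is a key, or a left and a right item
linked to each other, and both atoms of the bin are linked to it. Furthermore:
\begin{enumerate}
\item an item is split only in a sequent in which its bin is open;
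\item the sequent at which a bin is released consists of the two atoms of the
bin and its filling.
\end{enumerate}
\end{lem}

\begin{proof}
Colours occur only in items, so their links match the left items with right
items of the same copy. Call each matched pair, and each key, a filling. The
two remaining atoms of a filling are linked to atoms of bins. Suppose that
these lie in different bins. Consider the subgraph formed by the filling and
these two atoms. Every edge leaving it goes to a bin or a socket, and each of
these has a child outside the subgraph, by \eqref{eq:thin} in the case of
sockets. Keeping the edges to those children isolates the subgraph, contrary to
Theorem~\ref{thm:known}(ii). So each filling is linked to a single bin. Every
atom of a bin is linked to an item, so every bin has a filling.

For (i), take the first item of a filling to be split on some branch, and
suppose that its bin is not open. Then the bin lies within one other formula of
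the sequent, and so does the second item of the filling, if there is one. These
formulae join the two factors of the first item by a chain of links. This
contradicts Remark~\ref{rem:basic}(a).

For (ii), the sequent contains the two atoms as formulae. It is closed under
links, so it contains the filling, whose items have not been split, by (i). As
before, the filling and the two atoms can be isolated in the graph of this
sequent. By Theorem~\ref{thm:known}(ii), the sequent contains nothing else.
\end{proof}

\begin{lem}\label{lem:rigid}
For every sequent proof of $F$ there is an $s$ such that $\varphi_s$ is
satisfiable and the following holds. The sockets of each $X^s_u$ correspond
bijectively to the children of $u$, and, writing $\sigma(v)$ for the socket
that corresponds to the child $v$:
\begin{enumerate}
\item for every non-root node $v$, every bin of $X^s_v$ is linked to an item of
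$\sigma(v)$;
\item for every non-root node $v$ and every child $v'$ of $v$, some $X^s_z$
with $z$ in the subtree of $v'$ is linked to an item of $\sigma(v)$;
\item every item that is a component of $F$ is linked to a bin of
$X^s_{(1,1)}$ or $X^s_{(1,3)}$.
\end{enumerate}
\end{lem}

\begin{proof}
The statement concerns only the linking, so we may assume that the proof is
focused. Call a sequent a \emph{stage} if it is the conclusion or a socket is
released at it. We claim that a stage consists of items and tokens and has no
open bin. This holds for the conclusion. At any such stage the formula that is
split is a token, by Lemma~\ref{lem:filling}(i). By
Lemma~\ref{lem:filling}(ii), its bins receive only their fillings, which are
formulae of the stage. Everything else passes to the stages of its sockets, and
the claim follows by induction.

Consider stages $\Sigma_1,\dots,\Sigma_e$, with $e\in\{1,2\}$, in the following
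situation: the items among the formulae of $\Sigma_j$ are $\kappa^c$,
$\cB^c(\beta)$ and a multiset $\cA_j$, and the $\cA_j$ together make up $e$
copies of $\cA^c(\alpha)$. The conclusion is in this situation with $e=1$,
$c=0$ and $\alpha=\beta=*$.

No left item is available in $\Sigma_j$, and the only key is $\kappa^c$. The
token split there is therefore a supplier of parity $c$. Let $\gamma$ be its
label and $e'$ its degree. The items at the next stage are
\[
\cA_j,\qquad\cB^c(\beta),\qquad\cC^c(\gamma),\qquad e'\cdot\cA^{1-c}(\gamma).
\]
There is no key, and all left items belong to copy $c$. The next token is
therefore a checker of parity $c$, with some label $\delta$. By
Lemma~\ref{lem:gadget}(ii), its bins can be filled only if $\cA_j$ contains
$\cA^c(\alpha)$. As this holds for every $j$, we get $\cA_j=\cA^c(\alpha)$. By
Lemma~\ref{lem:gadget}(i), the bins use up $\cA^c(\alpha)$, $\cB^c(\beta)$ and
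$\cC^c(\gamma)$. By Lemma~\ref{lem:gadget}(iii),
$(\alpha,\beta,\gamma,\delta)$ is legal. In particular, the checker also has
degree $e'$. The remaining items $e'\cdot\cA^{1-c}(\gamma)$ pass to its $e'$
sockets. If $e'>0$, their stages are again in the situation above, now for
$1-c$, $\gamma$ and $\delta$.

Thus the argument applies throughout the proof. The first quadruple satisfies
(L1). This gives an $s$ such that $\varphi_s$ is satisfiable and the first two
tokens are $X^s_{(1,1)}$ and $X^s_{(1,3)}$. Every later quadruple satisfies
(L2), and by Lemma~\ref{lem:shift}(i) and induction it does so with the same
$s$. So each socket of the checker of a cell leads to the tokens of a child
cell. Two sockets lead to different child cells, since a token is used only
once. Hence the tokens $X^s_u$ are split according to the tree $\mathcal T$,
and this defines $\sigma$.

The three properties can now be read off. If $X^s_v$ is a supplier, then
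$\sigma(v)$ provides its key, and also the items $\cB$ for the checker at the
child of $v$. If $X^s_v$ is a checker, then $\sigma(v)$ provides the left item
for each of its bins, and also the items $\cA$ for the checker of each child
cell. The items among the components of $F$ are used up by the first two tokens.
\end{proof}

An unrestricted switch may separate only some factors of a token from the
others. We therefore need the order of the tokens in proofs that are not
focused as well.

\begin{lem}\label{lem:order}
Take any sequent proof of $F$, and $s$ as in Lemma~\ref{lem:rigid}. Suppose
that the whole token $X^s_u$ is the formula split in a sequent $\Sigma$.
\begin{enumerate}
\item If $u$ is not the root, then $\sigma(u)$ is open in $\Sigma$.
\item If another token $X^s_z$ is a formula of $\Sigma$, then $u$ is a proper
ancestor of $z$.
\item If $\Sigma$ contains an item that is a component of $F$, then $u$ is
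$(1,1)$ or $(1,3)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Take a counterexample $\Sigma$ that is lowest on its branch. The socket
$\sigma(u)$ is linked to $X^s_u$ and is not open, so it lies within one other
formula $Q$ of $\Sigma$. No token of a proper descendant of $u$ has been split
below $\Sigma$. Otherwise, repeated use of minimality would show that a socket
of $X^s_u$ is already open. Each of these tokens is linked to the token of its
parent, by Lemma~\ref{lem:rigid}(i). By closure under links, they are all
formulae of $\Sigma$.

Now every bin of $X^s_u$ is linked to $Q$. Every socket $\sigma(v)$ of $X^s_u$
is joined to $Q$ by a chain of links through the tokens of the subtree of $v$,
by Lemma~\ref{lem:rigid}(i) and (ii). By Remark~\ref{rem:basic}(a), all factors
of $X^s_u$ go to the same premise, which is impossible.

(ii) The token $X^s_z$ is split in some sequent $\Sigma'$ above $\Sigma$. By
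repeated use of (i), all sockets along the paths from the root to $u$ and to
$z$ are open in $\Sigma'$. Two sockets of one token cannot both be open, so one
path contains the other. The node $z$ is not an ancestor of $u$, since $X^s_z$
is still whole in $\Sigma$.

(iii) For any other $u$, the sockets of $X^s_{(1,1)}$ and $X^s_{(1,3)}$ are
open in $\Sigma$, by (i). Then $\Sigma$ contains no atom of their bins. By
Lemma~\ref{lem:rigid}(iii), it contains no item that is a component of $F$.
\end{proof}

\begin{thm}\label{thm:reveal}
For every step $\rho$ at $F$ one can compute, in time polynomial in $N$ and
$m$, a set $L(\rho)$ of at most $32(m+4)$ indices with the following property.
If $\rho$ is safe, then $\varphi_s$ is satisfiable for some $s\in L(\rho)$.
\end{thm}

\begin{proof}
There are no units in $F$, and no par has dual atoms as components. So $\rho$
is a switch. Its copar $X=(R\ot T)$ is an item or a token. Fix a component $Y$
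of $U$; then $X$ and $Y$ are components of the same par. Put
\[
L(\rho)=\begin{cases}
\emptyset&\text{if $X$ is an item},\\
\{s: X=X^s_{(1,1)}\text{ or }X=X^s_{(1,3)}\}
 &\text{if $X$ is a token and $Y$ an item},\\
\{s:\pi_s^{-1}(x)\text{ is a proper ancestor of }\pi_s^{-1}(y)\}
 &\text{if $X=X_x$ and $Y=X_y$}.
\end{cases}
\]
The second set has at most one element, and Lemma~\ref{lem:shift}(ii) bounds
the third.

Let $\rho$ be safe. By Lemma~\ref{lem:safe}, some sequent proof of $F$ splits
$X$ in a sequent that has $Y$ as a formula. If $X$ were an item, then $X$ and
$Y$ would form a filling by Lemma~\ref{lem:filling}, contrary to
\eqref{eq:thin}. So $X$ is a token. The index $s$ given by
Lemma~\ref{lem:rigid} then lies in $L(\rho)$, by Lemma~\ref{lem:order}(ii) and
(iii).
\end{proof}

\subsection{Breadth and Complexity}

\begin{thm}\label{thm:main}
Let $0<\varepsilon<1$. There is a complete polynomial time selection of breadth
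$O(n^{1-\varepsilon})$ if and only if $\mathrm P=\mathrm{NP}$. The same holds
if completeness and the bound on breadth are required only on unit-free
structures.
\end{thm}

\begin{proof}
Provability is in NP. So if $\mathrm P=\mathrm{NP}$, we can test the steps of
the pivot selection and keep one safe step, which gives breadth $1$.

Conversely, take a complete polynomial time selection of breadth $b$. Let
$\varphi$ be a 3CNF formula on $m$ variables. Suppose that $N\le2^m$ is a
positive even number with
\begin{equation}\label{eq:half}
32(m+4)\,b\bigl(Nq(m)\bigr)\le N/2 .
\end{equation}
We decide $\varphi$ in time polynomial in $N$ and $m$. For $j=0,\dots,m$ we
maintain a list of at most $N/2$ assignments to the first $j$ variables. The
invariant is that, if $\varphi$ is satisfiable, some listed assignment extends
to a satisfying one. We begin with the empty assignment.

In each round, extend every listed assignment by both values of the next
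variable, and repeat entries until there are exactly $N$. Let $\varphi_s$ be
$\varphi$ together with unit clauses that express entry $s$. Build $F$, run the
selection, and keep one step $\rho$ for each distinct premise. Retain the
entries whose indices lie in the union of the sets $L(\rho)$.

If $\varphi$ is satisfiable, then $F$ is provable by Lemma~\ref{lem:provable},
so one of the kept steps is safe. Theorem~\ref{thm:reveal} shows that the
invariant is preserved, and by \eqref{eq:half} at most $N/2$ entries remain. We
may therefore reject if no entries, or more than $N/2$, remain. After $m$
rounds we accept exactly when a listed assignment satisfies $\varphi$.

If $b(n)=O(n^{1-\varepsilon})$, then \eqref{eq:half} holds as soon as
$N^\varepsilon$ exceeds a constant multiple of $(m+4)q(m)$. We can thus take
$N$ polynomial in $m$, and $N\le2^m$ for all large $m$. Hence
$\mathrm P=\mathrm{NP}$.
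\end{proof}

The exponential time hypothesis \cite{IP01} implies that satisfiability of 3CNF
formulae on $m$ variables cannot be decided in time $2^{o(m)}$.

\begin{cor}
There is a constant $c$ such that, under the exponential time hypothesis, no
complete polynomial time selection has breadth $O(n/\log^cn)$.
\end{cor}

\begin{proof}
Choose $c$ with $(m+4)q(m)=o(m^{c/2})$, and take $N=2^{\lceil\sqrt m\rceil}$.
Such a selection has $b(Nq(m))=O(Nq(m)/m^{c/2})$, so \eqref{eq:half} holds for
large $m$. The algorithm above then runs in time $2^{O(\sqrt m)}$.
\end{proof}

A uniformly random step of the pivot selection is safe with probability at
least $1/(2n)$ at a provable structure $P\ne1$ of size $n$. No efficient
heuristic does much better in the worst case, unless
$\mathrm{NP}=\mathrm{RP}$.

\begin{cor}
Let $0<\varepsilon<1$. Suppose that a randomized polynomial time algorithm,
given any provable unit-free structure of size $n$, returns a safe step with
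probability at least $n^{-1+\varepsilon}$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{cor}

\begin{proof}
In each round of the algorithm above, replace the selection by
$m\lceil(Nq(m))^{1-\varepsilon}\rceil$ independent runs. With this number in
place of $b(Nq(m))$, inequality \eqref{eq:half} still holds for some $N$
polynomial in $m$. If $F$ is provable, all runs miss a safe step with
probability at most $\exp(-m)$. So a satisfiable formula is rejected with
probability at most $m\exp(-m)<1/2$. An unsatisfiable formula is never
accepted.
\end{proof}

\subsection{Relation with Focusing}

It is suggested in \cite{Kah14} that the restricted switch rule be combined
with focusing \cite{And92,CGS11}. Grouping steps into larger moves does not
avoid the lower bound. A procedure that proposes $k$ non-empty derivations of
$\MLSu$, one of which has a provable premise, also proposes $k$ bottom-most
steps, one of which is safe.

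The choice of a focus is hard in the same sense. By
Lemmas~\ref{lem:filling}(i) and~\ref{lem:order}(i), the first formula split in
a sequent proof of $F$ is $X_{(s+1,1)}$ for some satisfiable $\varphi_s$. So
the proof of Theorem~\ref{thm:main} also applies to a polynomial time procedure
that lists $O(n^{1-\varepsilon})$ components of a provable unit-free structure,
including one that can be split first whenever the structure is not an axiom.
Such a procedure exists only if $\mathrm P=\mathrm{NP}$.

\section{Discussion}

For multiplicative linear logic, deep lazy interaction switch has the least
order of breadth that a complete side condition can have. A selection that sees
the whole structure gains a further factor of order $n$. Unless
$\mathrm P=\mathrm{NP}$, no polynomial time selection improves the exponent
again. The hard structures contain no units, and are assembled from the same
triangles as the counterexample $G$ of \cite{Kah14}.

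The lower bound concerns the worst-case choice of an inference. It is not a
bound on running time. A procedure can always spread one choice over several
binary decisions by keeping auxiliary state, but the number of candidate
inferences that it has to keep in play is unaffected.

Two questions remain open. The first is the exact polylogarithmic factor
between our bounds. The second concerns the length of proofs. The pivot
selection yields proofs of length $O(n^2)$, but we do not claim that it retains
a shortest one. We do not know whether a polynomial time selection that always
retains a shortest $\MLSdli$ proof needs nearly quadratic breadth.

\end{document}
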